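# Sharp stretched-exponential gradient growth in spatial recurrent networks with periodic lossless media

Claude

*Autonomous unpublished manuscript*

## Abstract

The SpatialRNN of Salvador-Pomarol et al. (2026) stores its memory in a wave-like medium. All frozen-time gradient eigenvalues of its lossless block lie on the unit circle, but the growth of the true, time-varying gradient was left open. We show that the frozen-time guarantee cannot be upgraded to a bounded, or even polynomially bounded, gradient along typical inputs.

Consider tanh neurons driven by nondegenerate Gaussian noise, with a lossless block that is controllable from the damped blocks. The $T$-step Jacobian of this block satisfies $\mathbb E\log\|J_T\|=O(\sqrt{T\log T})$. Our main result is a lower bound. If, in addition, the frequencies of the block are rational multiples of $\pi$ and its feedback gains have one sign, then $\log\|J_T\|$ has order exactly $\sqrt T$, at every width and however weak the feedback. Such media are dense among those with gains of one sign, and they include the one-dimensional wave equation at unit Courant number. We also give an explicit lossless neuron, with uniform inputs and no damped block, for which $\|J_T\|=\exp(T^{2/3+o(1)})$ almost surely.

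## 1 Introduction

Training a recurrent neural network (RNN) on long sequences requires multiplying many input-dependent Jacobians, and such products tend to vanish or explode (Bengio et al., 1994). Architectures modeled on conservative mechanics address the first problem. Their Jacobians preserve volume, so the product has norm at least one (Rusch & Mishra, 2021; Galimberti et al., 2021). Volume preservation places no limit on how large the product can become.

The SpatialRNN (Salvador-Pomarol et al., 2026) adds a spectral guarantee. Its neurons interact through a second-order medium made of lossless and damped blocks. For every fixed value of the activation slopes, the gradient eigenvalues of a lossless block have modulus one. The authors point out that this does not control products in which the slopes change, and they leave time-varying marginal stability open. Their experiments show a slow drift in the gradient norm that does not look exponential.

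This leads to a quantitative question: *How fast does the gradient of a lossless block grow along a typical input sequence?* The mechanism we identify is as follows. Noise from the damped blocks drives the lossless medium to amplitude $\sqrt t$. A tanh neuron is then unsaturated for a fraction $1/\sqrt t$ of the time, or about $\sqrt T$ steps in total. Each such step applies a random shear to the gradient, and shears in different directions compound multiplicatively.

In this paper, we turn this picture into matching upper and lower bounds, under Gaussian inputs and a generic controllability condition, for periodic media with gains of one sign. The gradient is $\exp(\Theta(\sqrt T))$ in probability. To our knowledge, the only lower bound previously proved for this model is the bound $\|J_T\|\ge1$ that follows from volume preservation. Since periodic media are dense, tightening the norm constraints cannot remove the growth while the feedback remains nonzero. A one-neuron example with uniform inputs shows that growth can be faster still when there is no damped block.

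## 2 Spatial Computing Model

The SpatialRNN with tanh activation is

$$
h_t=\tanh(W_xx_t+W_\psi\psi_t+b_h),\qquad 
\psi_{t+1}=\overline W\psi_t+\overline{\overline W}\psi_{t-1}+Bh_t, \tag{1}
$$

for $t\geq 0$, with $\psi_0=\psi_{-1}=0$. We impose the conditions of Salvador-Pomarol et al. (2026, Theorem 3.3). The matrices $\overline W$ and $\overline{\overline W}$ are block upper-triangular, with diagonal blocks $\overline W_i=\overline W_i^\top$ and $-\alpha_i\mathbb I$, respectively. The matrix $B$ is block diagonal, $W_\psi=\Sigma B^\top$ with $\Sigma$ diagonal, and

$$
\|\overline W_i\|+\|B_i\|\,\|W_{\psi,i}\|<2\sqrt{\alpha_i}\quad\text{for every } i. \tag{2}
$$

As in that paper's benchmarks, the first block is *lossless* ($\alpha_1=1$). We take any others to be *damped* ($0<\alpha_i<1$). We also assume that $B$ and $\Sigma$ are invertible, and call such weights *admissible*. The diagonal entries $\sigma_i$ of $\Sigma_1$ are the *gains*.

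Let $q_t\in\mathbb R^n$ be the lossless part of $\psi_t$, and set $z_t=(q_t,q_{t-1})$. Let $y_t$ be the damped part of $(\psi_t,\psi_{t-1})$, and split $W_xx_t+b_h=(u_t,u_t')$ in the same way. For suitable constant matrices $E,A,F,\Gamma$, Eq. (1) becomes

$$
\begin{aligned}
z_{t+1}&=Rz_t+\binom{B_1}{0}\tanh a_t+Ey_t, & a_t&=\Sigma_1B_1^\top q_t+u_t,\\
y_{t+1}&=Ay_t+Fg_t, & g_t&=\tanh(\Gamma y_t+u_t'),
\end{aligned}
\qquad R=\begin{pmatrix}\overline W_1&-\mathbb I\\ \mathbb I&0\end{pmatrix}. \tag{3}
$$

By (2), $A$ has spectral radius less than one. The matrix $R$ is diagonalizable with eigenvalues $e^{\pm i\theta_j}$, where $2\cos\theta_j$ are the eigenvalues of $\overline W_1$ and $0<\theta_j<\pi$. We use three assumptions.

- **(A1) Noisy inputs.** The $x_t$ are independent standard Gaussian vectors, and $W_x$ has full row rank.
- **(A2) Controllability.** The pair $\left(\begin{pmatrix}R&E\\0&A\end{pmatrix},\binom0F\right)$ is controllable.
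- **(A3) Periodic medium with gains of one sign.** Every $\theta_j$ is a rational multiple of $\pi$, so that $R^Q=\mathbb I$ for some $Q\ge1$, and all $\sigma_i$ have the same sign.

*Remark 2.1.* Let $E_1$ and $E_2$ be the blocks of $\overline W$ and $\overline{\overline W}$ through which the lossless block reads the damped ones. By the Hautus test, (A2) says that $\phi^\top(\lambda E_1+E_2)\ne0$ whenever $\phi\neq0$ and $\overline W_1\phi=(\lambda+\lambda^{-1})\phi$. Such $\lambda$ are not real. Hence (A2) holds if $\overline W_1$ has simple spectrum and none of its eigenvectors annihilates $E_1$. This is generic as soon as there is one damped neuron.

## 3 Gradient Dynamics and Limits on Marginal Stability

Write $d_{t,i}=\operatorname{sech}^2a_{t,i}$ for the slopes of the lossless neurons, and $D_t=\operatorname{diag}(d_{t,i})$. We study

$$
J_T=\frac{\partial z_T}{\partial z_0}=\mathcal A_{T-1}\cdots\mathcal A_0,\qquad 
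\mathcal A_t=\begin{pmatrix}\overline W_1+B_1D_t\Sigma_1B_1^\top&-\mathbb I\\ \mathbb I&0\end{pmatrix}. \tag{4}
$$

Each factor has its spectrum on the unit circle, and $\det J_T=1$. Up to constants, $\|J_T\|$ is the norm of the gradient of $z_T$ with respect to the lossless components of $(h_0,h_1)$. The output layer of the SpatialRNN reads $z_T$ directly. Since $J_T$ is a diagonal block of the full transition matrix, our lower bounds also apply to that matrix.

Throughout, $c$ and $C$ denote positive constants that depend only on the weights and may change from line to line.

### 3.1 Upper Bound for General Media

**Theorem 3.1 (Upper bound on gradient growth).** *For admissible weights satisfying (A1) and (A2),*

$$
\mathbb E\log\|J_T\|\le C\sqrt{T\log T}\qquad(T\ge2).
$$

*Proof.* The argument is in Appendix A.2. The expected slope at a given time is bounded by the square root of the entropy produced at that time, and the total entropy produced is $O(\log T)$. ∎

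### 3.2 Exact Growth for Periodic Media

**Theorem 3.2 (Square-root law).** *For admissible weights satisfying (A1)–(A3), the following hold.*

1. *For all $K\ge2$ and $T\ge K^C$, with probability at least $1-C/K$,*
$$K^{-C}\sqrt T\le\log\|J_t\|\le K\sqrt T\quad\text{for all }t\in[T,2T].$$
2. *For all large $T$, we have $c\sqrt T\le\mathbb E\log\|J_T\|\le C\sqrt T$.*
3. *Almost surely, $\sqrt T(\log T)^{-C}\le\log\|J_T\|\le\sqrt T(\log T)^{C}$ for all large $T$.*

*Proof.* The argument occupies Appendices A.3–A.5. An almost conserved norm keeps the state within distance of order $\sqrt T$ of the origin. Saturated neurons move the state at constant speed, so it must turn often, and turning produces noncommuting shears. Conditioning on the state at widely spaced times makes the intervening matrix products independent. Controllability leaves each product enough randomness to force expansion. ∎

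Periodic media have measure zero, but the obstruction extends to a residual set. Fix block sizes with at least one damped block, and an input dimension at least equal to the total width. Let $\mathcal P$ be the open set of admissible weights with positive gains that satisfy (A1) and (A2).

**Corollary 3.3 (No better bound on an open subset of $\mathcal P$).** *Theorem 3.2 applies to a dense subset of $\mathcal P$. For every positive $f(T)=o(\sqrt T)$, the weights for which*

$$
\limsup_{T\to\infty}\frac{\mathbb E\log\|J_T\|}{f(T)}=\infty
$$

*form a dense $G_\delta$ subset of $\mathcal P$.*

*Proof.* For density, move each $\theta_j$ to a nearby rational multiple of $\pi$. For fixed $T$, dominated convergence shows that $\mathbb E\log\|J_T\|$ is continuous in the weights. The set where it exceeds $jf(T)$ for some $T\ge j$ is therefore open, and it is dense by Theorem 3.2. Intersect these sets over $j$. ∎

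### 3.3 Faster Growth without Damped Blocks

With no damped block, noise enters only through unsaturated neurons. The amplitude can then grow more slowly, leaving the neurons unsaturated more often.

**Theorem 3.4 (Two-thirds law for an isolated neuron).** *Consider the admissible one-neuron network*

$$
q_{t+1}=-q_{t-1}+\tanh(q_t+x_t),\qquad q_0=q_{-1}=0,
$$

*with $x_t$ independent and uniform on $[-\frac12,\frac12]$. Almost surely, $\log\|J_T\|=T^{2/3+o(1)}$.*

*Proof.* The argument is in Appendix A.6. In a rotating frame, the state circles the origin. After $j$ laps its amplitude is about $\sqrt j$, the elapsed time is about $j^{3/2}$, and the logarithm of the gradient is about $j$. ∎

*Remark 3.5.* Since $J_T$ is symplectic, $\|J_T^{-1}\|=\|J_T\|$. Backward reconstruction of this fully lossless network therefore amplifies infinitesimal errors in the final state by $\exp(T^{2/3+o(1)})$ in the worst direction.

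## 4 Examples

**Wave equation.** Let $\overline W_1=2\mathbb I+W_\Delta$, where $W_\Delta$ is the Dirichlet Laplacian on a path with $n$ nodes. This is the Störmer–Verlet scheme for a string at unit Courant number. Its frequencies are $\theta_j=\pi j/(n+1)$, and no eigenvector vanishes at an end node. Couple one damped neuron to that node through $\overline W$, and take $B_1=\mathbb I$ and $\Sigma_1=\sigma\mathbb I$. Under (A1), Theorem 3.2 applies for every $n$ and every $0<\sigma<2-2\cos(\pi/(n+1))$.

**Gains of mixed sign.** The sign condition in (A3) cannot be omitted. Take three lossless and three damped neurons, with $\overline W_1=0$, $E_1=\mathbb I$, $E_2=0$, and

$$
\Sigma_1=\tfrac1{75}\operatorname{diag}(1,1,-1),\qquad 
B_1^\top B_1=\begin{pmatrix}35&2&-34\\2&2&-5\\-34&-5&38\end{pmatrix}.
$$

The last matrix has leading minors $35,66,1$ and trace $75$, so an invertible $B_1$ exists and (2) holds. With any admissible damped block, (A2) holds and $R^4=\mathbb I$.

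**Proposition 4.1 (Bounded gradients through permanent saturation).** *For this network under (A1), $\sup_T\|J_T\|<\infty$ with positive probability.*

*Proof.* Appendix A.7 shows that the state can escape along a ray on which every lossless neuron stays saturated. ∎

## 5 Conclusion

Unit-modulus frozen-time eigenvalues are compatible with superpolynomial gradient growth along almost every input sequence. Under (A1) and (A2), the optimal general exponent for $\mathbb E\log\|J_T\|$ is $1/2$, and every network satisfying (A3) attains it. An isolated neuron with uniform inputs attains $2/3$.

**Related work.** The closest work is Salvador-Pomarol et al. (2026), whose theorems are consistent with ours. They prove a determinant identity (Proposition A.4) and a time-varying stability criterion for strictly damped blocks (Theorem A.3). Rusch & Mishra (2021) bound the gradients of a Hamiltonian RNN in a small-time-step regime. Galimberti et al. (2021) give a Hamiltonian network whose gradients explode because its period depends on its energy. Mikhaeil et al. (2022) prove gradient explosion on chaotic attractors. Stretched-exponential instability is known for intermittent one-dimensional maps (Gaspard & Wang, 1988).

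Our proofs borrow three ideas.

- Bounding matrix growth through a unitary representation goes back to Furstenberg (1963). It was developed by Shubin, Vakilian & Wolff (1998), and by Goldsheid (2022) for nonstationary Markov products.
- The comparison of entropy and moments in Appendix A.3 follows Nash (1958). Tóth (2018) adapted it to divergence-free drifts.
- Averaging the kick potential over a period is standard for resonantly kicked oscillators (Zaslavsky et al., 1991).

The additional difficulty here is that almost all shears are nearly trivial. The number, directions and sizes of the others are determined by an unbounded nonlinear trajectory.

**Limitation.** We do not prove the lower bound for Lebesgue-almost every medium, nor for low-dimensional or correlated inputs. The results are asymptotic and do not predict a visible effect at benchmark lengths. They concern the gradient of the medium. The neuron-to-neuron Jacobian carries an extra factor $D_T$, which can be very small.

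**Future work.** The main remaining question is whether the square-root law holds for almost every frequency vector. Another is whether the exponent $2/3$ persists for wide isolated blocks.

## A Supplementary Theoretical Analysis

### A.1 Derivation of the Shear Representation

The matrix $R$ has bounded powers and preserves the symplectic form

$$
\omega((q,p),(q',p'))=q\cdot p'-p\cdot q'.
$$

Let $b_i$ be the columns of $B_1$. Put $w_t=R^{-t}z_t$ and $v_{t,i}=R^{-t}(0,-b_i)$. Eq. (3) gives

$$
w_{t+1}=w_t+\sum_i\tanh(a_{t,i})\,v_{t,i}+R^{-t-1}Ey_t,\qquad a_{t,i}=\sigma_i\omega(v_{t,i},w_t)+u_{t,i}. \tag{5}
$$

The damped state stays in the compact set $\mathcal Y=\{\sum_{j\ge0}A^jFg_j:|g_j|_\infty\le1\}$. Hence $|w_{t+1}-w_t|\le C$.

Define the symplectic shear $\tau_v(s)\zeta=\zeta+s\,\omega(v,\zeta)v$. Since $\omega(v_{t,i},v_{t,j})=0$, differentiating (5) gives

$$
R^{-T}J_T=\prod_{t<T}\prod_{i\le n}\tau_{v_{t,i}}(\sigma_id_{t,i}), \tag{6}
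$$

with later factors on the left. We call each factor a *kick*.

Assume (A1) and (A2) through Appendix A.5. Divide time into *rounds* $I_k=[kL,(k+1)L)$. Given the initial state of a round, all its states are affine functions of $(\tanh a_t,g_t)_{t\in I_k}$. The variables $(a,g)$ of the round have density

$$
\prod_{t\in I_k}\Big[\varphi\big(a_t-\Sigma_1B_1^\top q_t,\ \operatorname{artanh}g_t-\Gamma y_t\big)\prod_j(1-g_{t,j}^2)^{-1}\Big], \tag{7}
$$

where $\varphi$ is the Gaussian density of $(u_t,u_t')$.

The final state of the round is a linear function of the initial state plus $\mathcal K\tanh a+\mathcal Gg$, for fixed matrices $\mathcal K$ and $\mathcal G$. By (A2), there is $\varepsilon>0$ such that, for all large $L$, the image of $\{|g|_\infty\le\frac14\}$ under $\mathcal G$ contains the centered ball of radius $4\varepsilon$. Fix such an $L$ with $|A^Ly|\le\varepsilon$ on $\mathcal Y$. When $R^Q=\mathbb I$, take $L$ divisible by $Q$.

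**Lemma A.1 (Smoothing over one round).** *There are $\gamma\in(0,1)$ and volume-preserving bijections $\Theta_y$ of $\mathbb R^{2n}$, with $|\Theta_y(z)-R^Lz|\le C$, such that the transition kernel of a round satisfies*

$$
P((z,y),\cdot)\ge\gamma\,\mathrm{Law}(\Theta_y(z)+U,\ U')\qquad(z\in\mathbb R^{2n},\ y\in\mathcal Y).
$$

*Here $U$ and $U'$ are independent and uniform on centered balls of radius $\varepsilon$.*

*Proof.* Run the round with $u=0$ and $g=0$. Denote its preactivations by $a^0$ and its final state by $(\Theta_y(z),A^Ly)$. Each step is a volume-preserving bijection in $z$ that differs from $Rz$ by $O(1)$.

Restrict $a$ to a ball of fixed radius about $a^0$, small enough that $|\mathcal K(\tanh a-\tanh a^0)|\le\varepsilon$. Restrict $g$ to $|g|_\infty\le\frac12$. On this set the arguments of $\varphi$ are uniformly bounded, so the density (7) is at least $c$.

For each such $a$, every point in the support of $(\Theta_y(z)+U,U')$ is reached by some $g$ with $|g|_\infty\le\frac14$. Integrating over the fibers of $\mathcal G$, and then over $a$, proves the bound. ∎

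### A.2 Entropy Production and Proof of Theorem 3.1

Put $Z_k=w_{kL}$ and $M_k=\max_{t\in I_k}|(u_t,u_t')|_\infty$. These are independent. Define the *activity* of round $k$ and its partial sums by

$$
\lambda_k=e^{2M_k}\sum_{t\in I_k}\sum_ie^{-|\sigma_i\omega(v_{t,i},Z_k)|},\qquad S_m=\sum_{k<m}\lambda_k.
$$

Since $\operatorname{sech}a\le2e^{-|a|}$, Eqs. (5) and (6) give

$$
e^{M_k}\sum_{t\in I_k}\sum_i\sqrt{d_{t,i}}\le C\lambda_k,\qquad \max_{t\le mL}\log\|J_t\|\le C+CS_m. \tag{8}
$$

Let $\mathsf h$ denote differential entropy. Besides data processing, we use three standard facts (Cover & Thomas, 2006).

- On $\mathbb R^{2n}$, $\mathsf h(X)\le2n\log\mathbb E|X|+C$.
- For independent $X,U\in\mathbb R^{2n}$ with finite entropies, $e^{\mathsf h(X+U)/n}\ge e^{\mathsf h(X)/n}+e^{\mathsf h(U)/n}$ (the entropy power inequality).
- The $L^1$ distance between a joint law and the product of its marginals is at most $\sqrt{2I}$, where $I$ is the mutual information (Pinsker's inequality).

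For $k\ge1$, set $H_k=\mathsf h(z_{kL}\mid y_{kL})$ and $\Delta_k=H_{k+1}-H_k$. These are finite. Indeed, Gaussian decay gives $(\tanh a_t,g_t)_{t<kL}$ a bounded, compactly supported density, and the state is a surjective linear image of this vector.

**Lemma A.2 (Entropy controls activity).** *For $k\ge1$, we have $\Delta_k\ge0$ and*

$$
\mathbb E\lambda_k\le C\sqrt{\Delta_k},\qquad n\log k-C\le H_k\le2n\log\mathbb E|Z_k|+C.
$$

*Proof.* Write $P=\gamma P_1+(1-\gamma)P_2$, where $P_1$ is the kernel in Lemma A.1. Both $P$ and $P_1$ have two properties:

- The law of the new $y$ depends only on the old $y$.
- Integrating the kernel over the old $z$ gives Lebesgue measure times that law, because the updates of $z$ preserve volume.

By subtraction, $P_2$ has both properties too. Now $-\mathsf h(z\mid y)$ is the relative entropy of $\mathrm{Law}(z,y)$ with respect to $\mathrm{Leb}\otimes\mathrm{Law}(y)$. By data processing, $P_2$ does not decrease $\mathsf h(z\mid y)$.

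Let $X=\Theta_{y_{kL}}(z_{kL})$. Concavity of conditional entropy and volume preservation give

$$
\Delta_k\ge\gamma\big(\mathsf h(X+U)-H_k\big),\qquad \mathsf h(X)\ge\mathsf h(X\mid y_{kL})=H_k. \tag{9}
$$

The entropy power inequality yields $\Delta_k\ge\gamma n\log(1+ce^{-H_k/n})$. Thus $H_k$ increases, and $e^{H_k/n}$ gains at least a constant in each round. This proves the lower bound on $H_k$. The upper bound is the first standard fact.

Eq. (9) also gives $I(U;X+U)\le\Delta_k/\gamma$. Fix $t\in I_k$ and $i$, and define the linear functional

$$
\beta(x)=\sigma_i\omega(v_{t,i},R^{-(k+1)L}x).
$$

Its norm lies in $[c,C]$, and $\beta(X)=\sigma_i\omega(v_{t,i},Z_k)+O(1)$. Let $\phi(s)=\int_0^se^{-|r|}dr$. Since $\beta(U)$ is bounded, centered and independent of $X$,

$$
\mathbb E\big[\beta(U)\,\phi(\beta(X+U))\big]
=\mathbb E\big[\beta(U)\big(\phi(\beta(X)+\beta(U))-\phi(\beta(X))\big)\big]\ge c\,\mathbb Ee^{-|\beta(X)|}.
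$$

The left side would vanish if $U$ and $X+U$ were independent. By Pinsker's inequality, it is at most $C\sqrt{\Delta_k}$. Sum over $t$ and $i$, and use $\mathbb Ee^{2M_k}\le C$. ∎

*Proof of Theorem 3.1.* Since $|Z_m|\le Cm$, Lemma A.2 and Cauchy–Schwarz give

$$
\mathbb ES_m\le C+C\sqrt{m(H_m-H_1)}\le C\sqrt{m\log m}\qquad(m\ge2).
$$

Apply (8). ∎

### A.3 Diffusive Confinement of Periodic Media

Assume also (A3) through Appendix A.5. The list $\mathcal V=(v_{t,i})_{t\in I_k,\,i\le n}$ is now the same in every round. With $\operatorname{sgn}0=1$, define

$$
N(w)=\sum_{v\in\mathcal V}|\omega(v,w)|,\qquad V(w)=\sum_{v\in\mathcal V}\operatorname{sgn}(\omega(v,w))\,v.
$$

The vectors $v_{0,i}$ and $v_{1,i}$ span $\mathbb R^{2n}$, so $N$ is a norm. The map $V$ takes finitely many values. Since $N(w)=\omega(V(w),w)$, it is nonzero for $w\ne0$.

Say that $v\in\mathcal V$ *flips* in round $k$ if $\omega(v,Z_k)$ and $\omega(v,Z_{k+1})$ have different signs. In that case $|\omega(v,Z_k)|\le C$, and so $\lambda_k\ge ce^{2M_k}\geq c$.

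The inequality $|\tanh(s+r)-\operatorname{sgn}s|\le2e^{|r|-|s|}$ and Eq. (5) give

$$
Z_{k+1}-Z_k=\pm V(Z_k)+\xi_k+O(\lambda_k),\qquad \xi_k=\sum_{t\in I_k}R^{-t-1}Ey_t, \tag{10}
$$

where $\pm$ is the common sign of the gains.

By Lemma A.1, the Markov chain $y_t$ satisfies Doeblin's condition on $\mathcal Y$. It therefore converges to a stationary law exponentially fast, uniformly in its starting point. The stationary mean of $\xi_k$ is zero because $\sum_{t<L}R^{-t}=0$. Thus $\chi(y)=\sum_{k\ge0}\mathbb E[\xi_k\mid y_0=y]$ is bounded, and

$$
\xi_k=\eta_k+\chi(y_{kL})-\chi(y_{(k+1)L}), \tag{11}
$$

where the $\eta_k$ are bounded martingale differences.

**Lemma A.3 (Diffusive bounds).** $\ \mathbb ES_m+\mathbb E\max_{k\le m}|Z_k|\le C\sqrt m$.

*Proof.* We have

$$
N(Z_{k+1})-N(Z_k)=\omega(V(Z_k),\xi_k)+O(\lambda_k),\qquad |V(Z_{k+1})-V(Z_k)|\le C\lambda_k.
$$

If nothing flips, this follows from (10) and $\omega(V,V)=0$. Otherwise, all terms are bounded and $\lambda_k\ge c$.

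Insert (11), sum the $\chi$ terms by parts, and apply Doob's inequality to $\sum_k\omega(V(Z_k),\eta_k)$. This gives

$$
\mathbb E\max_{k\le m}|Z_k|\le C\sqrt m+C\,\mathbb ES_m.
$$

Let $s_j=\sum_{1\le k<2^j}\sqrt{\Delta_k}$. Fix $j_0$ and put $s^*=\max_{j\le j_0}2^{-j/2}s_j$. By Lemma A.2, $\mathbb E|Z_{2^j}|\le C2^{j/2}(1+s^*)$ for $j\le j_0$. The two entropy bounds in that lemma then give

$$
H_{2^j}-H_{2^{j-1}}\le C\log(2+s^*)\qquad(1\le j\le j_0).
$$

By Cauchy–Schwarz, $s_j-s_{j-1}\le C2^{j/2}\sqrt{\log(2+s^*)}$. Summing yields $s^*\le C\sqrt{\log(2+s^*)}$. Hence $s^*\le C$, independently of $j_0$, and both bounds follow. ∎

### A.4 Occurrence of Noncommuting Kicks

Let $m$ be large and $2\le K\le m^{1/24}$. For a constant $C_1$ chosen below, set

$$
\ell=\lceil C_1K\sqrt m\rceil,\qquad \mu=8C_1K^2.
$$

Group the first $m$ rounds into *epochs* of $\ell$ consecutive rounds, ignoring any remainder. An epoch is *quiet* if its total activity is at most $\mu$. It is *good* if it is quiet and two vectors $v,v'$ with $\omega(v,v')\ne0$ flip during it. Both properties depend only on the epoch's initial state and inputs.

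**Lemma A.4 (Many epochs are good).** *With probability at least $1-C/K$, at least $c\sqrt m/K$ epochs are good.*

*Proof.* With probability at least $1-C/K$, the following hold:

- $S_m\le K\sqrt m$ and $\max_{k\le m}|Z_k|\le K\sqrt m$.
- Every sum of at most $\ell$ consecutive terms $\xi_k$, with $k<m$, has norm at most $m^{1/3}$.

The first follows from Lemma A.3. By (11) and Azuma's inequality, the second fails with probability at most $Cm^2e^{-cm^{1/8}}$.

Work on this event. There are at least $\sqrt m/(4C_1K)$ epochs, and at most $K\sqrt m/\mu=\sqrt m/(8C_1K)$ of them are not quiet. We show that every quiet epoch is good. Within such an epoch, (10) gives

$$
\Big|Z_{j'}-Z_j\mp\sum_{j\le k<j'}V(Z_k)\Big|\le m^{1/3}+C\mu\le2m^{1/3}. \tag{12}
$$

Suppose the epoch is not good. Then $\omega$ vanishes on the span $\Lambda$ of its flipping vectors, where possibly $\Lambda=\{0\}$. All values $V(Z_k)$ in the epoch are congruent modulo $\Lambda$. Applying (12) to the entire epoch gives

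$$
\operatorname{dist}(V(Z_k),\Lambda)\le3/C_1.
$$

Only finitely many pairs $(V,\Lambda)$ are possible. We can therefore fix $C_1$ so large that this inequality forces $V(Z_k)\in\Lambda$.

For each flipping vector $v$, Eq. (12) now shows that $\omega(v,Z_k)$ varies by $O(m^{1/3})$ during the epoch. It also changes sign, so it is $O(m^{1/3})$ throughout. Each $V(Z_k)$ is a combination of flipping vectors with bounded coefficients. Hence

$$
N(Z_k)=\omega(V(Z_k),Z_k)=O(m^{1/3})
$$

throughout the epoch.

On the other hand, at most $C\mu$ of its rounds contain a flip. Thus $V(Z_k)$ is constant over some $c\ell/\mu\ge cm^{11/24}$ consecutive rounds. This constant is nonzero, since $Z_k\ne0$ almost surely for $k\ge1$. By (12), the state moves a distance of at least $cm^{11/24}$. This contradicts the bound on $N$ for large $m$. ∎

### A.5 Expansion and Proof of Theorem 3.2

For a matrix $G$ of determinant one, let $\Pi(G)f=f\circ G^{-1}$. This defines a unitary representation on $L^2(\mathbb R^{2n})$.

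**Lemma A.5 (Two shears move every function).** *For $\|f\|=1$,*

$$
\max\big\{\|\Pi(\tau_v(s))f-f\|,\ \|\Pi(\tau_{v'}(s'))f-f\|\big\}\ge c\min\{1,|s\,\omega(v,v')|,|s'\omega(v,v')|\},
$$

*where $c$ is an absolute constant.*

*Proof.* Assume $\omega(v,v')\ne0$, and put $r(\zeta)=\omega(v',\zeta)/\omega(v,\zeta)$. The first shear adds $s\,\omega(v',v)$ to $r$. The second adds $s'\omega(v,v')$ to $1/r$.

By symmetry, suppose that the density $|f|^2$ gives mass at least $1/2$ to $\{|r|\le1\}$. The first shear then changes the mean of the bounded function $\arctan r$ by at least $c\min\{1,|s\,\omega(v,v')|\}$. Finally, $\big\||\tilde f|^2-|f|^2\big\|_1\le2\|\tilde f-f\|$ for unit vectors $f,\tilde f$. ∎

**Lemma A.6 (Conditional spectral gap).** *Let $\nu$ be the conditional law of an epoch's variables $(a,g)$, given its initial and final states $(z,y)$. Let $G$ be the product of its kicks. Almost surely,*

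$$
\Big\|\int\Pi(G)\,d\nu\Big\|\le\exp\big(-K^{-C}\nu(\mathrm{good})\big).
$$

*Proof.* **Selecting two kicks.** Consider a good epoch. Put $\delta=c_0\mu^{-6}$ for a small constant $c_0$, and call a kick *strong* if its slope is at least $\delta$.

If $v_{t,i}$ flips in the round $k$ containing $t$, then $e^{2M_k}\le C\mu$ and $|a_{t,i}|\le C+M_k$. Hence $d_{t,i}\ge c/\mu\ge\delta$. There are thus two strong kicks whose directions are not $\omega$-orthogonal. Choose such a pair with the fewest factors between them, taking the earliest in case of ties. Write

$$
G=G_3\,\tau_{v'}(\cdot)\,G_2\,\tau_v(\cdot)\,G_1.
$$

Since $\mathcal V$ is finite, $|\omega(v,v')|\ge c$.

By minimality, the directions of the strong kicks in $G_2$ are $\omega$-orthogonal to $v$ and to each other. Any product of these kicks fixes $v$. It also equals the identity plus the sum of their rank-one parts, so its norm is at most $C\mu$.

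By (8), the slopes of the remaining kicks sum to at most $C\mu\sqrt\delta$. Expanding $G_2$ in the rank-one parts of those kicks gives

$$
|G_2v-v|\le C\mu\big(e^{C\mu^2\sqrt\delta}-1\big)\le C\sqrt{c_0}.
$$

Fix $c_0$ small enough that $|\omega(G_2v,v')|\ge c$.

**Changing one slope with the endpoints fixed.** Given a strong kick $(t,i)$ in round $k$, move $a_{t,i}$ away from zero by $\vartheta=K^{-C_2}$. Use a fixed right inverse of $\mathcal G$ to change $g$ in that round so that $\mathcal K\tanh a+\mathcal Gg$ is unchanged. This preserves the final state of the round and every other slope. For a fixed position $(t,i)$, the map is injective and has Jacobian one.

By (8), $e^{M_k}\le C\mu/\sqrt\delta\le K^C$. Thus the inputs of the round are $O(\log K)$, and every factor $1-g_{t,j}^2$ in the round is at least $K^{-C}$. The states and $g$ change by $O(\vartheta)$. For large $C_2$, the entries of the new $g$ therefore lie in $(-1,1)$, and the density (7) changes by a factor of at most two. The chosen slope decreases by at least $\delta\tanh^2\vartheta\ge K^{-C}$ and remains at least $\delta/2$.

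Let $\mathcal S$ and $\mathcal S'$ apply this change to the earlier and the later selected kick, respectively. An image under either map has $\sum\sqrt{d_{t,i}}\le C\mu$. It therefore has at most $K^C$ slopes of size at least $\delta/2$, and so at most $K^C$ preimages.

Consequently, given the initial state, each map pushes the law restricted to good epochs to a measure bounded by $K^C$ times the original law. Both maps preserve the final state, so the same domination holds for almost every conditional law $\nu$.

**The gap.** Fix a unit vector $f$. For a good epoch, put $f'=\Pi(G_2\tau_v(\cdot)G_1)f$. Since $G_2\tau_v(s)G_2^{-1}=\tau_{G_2v}(s)$,

$$
\begin{aligned}
\|\Pi(G\circ\mathcal S)f-\Pi(G)f\|&=\|\Pi(\tau_{G_2v}(s))f'-f'\|,\\
\|\Pi(G\circ\mathcal S')f-\Pi(G)f\|&=\|\Pi(\tau_{v'}(s'))f'-f'\|,
\end{aligned}
$$

with $|s|,|s'|\ge K^{-C}$. By Lemma A.5, one of these quantities is at least $K^{-C}$.

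Let $\bar f=\int\Pi(G)f\,d\nu$. Square the two quantities, integrate over good epochs, and apply the triangle inequality through $\bar f$. The domination above gives

$$
K^{-C}\nu(\mathrm{good})\le\int\|\Pi(G)f-\bar f\|^2d\nu=1-\|\bar f\|^2.
$$

This proves the lemma. ∎

*Proof of Theorem 3.2.* The upper bounds in parts 1 and 2 follow from (8), Lemma A.3 and Markov's inequality.

For the lower bound, take $m=\lfloor T/L\rfloor$. Let $\mathcal F$ be generated by the states at the epoch boundaries. By the Markov property, the epochs and the trajectory after the last epoch are independent given $\mathcal F$.

Let $\Xi$ be the conditional expectation of the number of good epochs. The actual number exceeds $K\Xi$ with probability at most $1/K$. By Lemma A.4, $\Xi\ge c\sqrt m/K^2$ with probability at least $1-C/K$.

Let $f$ be the normalized indicator of the unit ball. A matrix $G$ of determinant one maps the ball of radius $\|G\|^{-1}\le1$ into the unit ball. Hence $\langle\Pi(G)f,f\rangle\ge\|G\|^{-2n}$. Conditional independence and Lemma A.6 give, for every $t\ge T$,

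$$
\mathbb E\big[\|R^{-t}J_t\|^{-2n}\mid\mathcal F\big]\le\big\|\mathbb E[\Pi(R^{-t}J_t)\mid\mathcal F]\big\|\le\exp(-K^{-C}\Xi). \tag{13}
$$

Markov's inequality and a union bound over $t\in[T,2T]$ prove part 1, after enlarging $C$. The lower bound in part 2 follows by fixing a large $K$, since $\log\|J_T\|\ge0$. Part 3 follows from Borel–Cantelli with $T=2^j$ and $K=j^2$. ∎

### A.6 The Isolated Neuron and Proof of Theorem 3.4

Here $R$ is a quarter turn. Write $w_t=(X,Y)$. Eq. (5) becomes

$$
Y\leftarrow Y-\tanh(X\pm x_t)\quad(t\text{ even}),\qquad X\leftarrow X+\tanh(Y\pm x_t)\quad(t\text{ odd}). \tag{14}
$$

Even kicks are shears along $v_0=(0,-1)$, and odd kicks are shears along $v_1=(-1,0)$. We have $|q_t|=|X|$ at even times and $|q_t|=|Y|$ at odd times. Put $r_t=|X|+|Y|$ and $\underline r_t=\min(|X|,|Y|)$.

**Motion at large amplitude.** Start from a large amplitude $r$, and follow any input sequence for $\lceil20r\rceil$ steps. Each update differs by $O(e^{-\underline r_t})$ from the one with $\tanh(X\pm x_t)$ replaced by $\operatorname{sgn}X$, and likewise for $Y$. In particular, $|r_{t+2}-r_t|\le Ce^{-\underline r_t}$.

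As long as $r_t\ge r/2$, a coordinate in $[-r/8,r/8]$ crosses that interval monotonically with almost unit increments, because the other coordinate is large. There are $O(1)$ such passages, and each contributes $O(1)$ to $\sum_te^{-\underline r_t}$. The other times contribute $O(re^{-r/8})$. By induction on time, throughout these steps,

$$
r_t=r+O(1),\qquad\sum_td_t\le C\sum_te^{-\underline r_t}\le C.
$$

The state thus moves clockwise around the square $|X|+|Y|=r$, up to $O(1)$. It crosses the two axes alternately, at intervals of $2r+O(1)$ steps.

**An approximate martingale.** Let $\phi(q)=\log(2\cosh q)=|q|+O(e^{-2|q|})$. The uniform input law gives $\mathbb E[h_t\mid q_t]=\phi(q_t+\frac12)-\phi(q_t-\frac12)$. Define

$$
\mathcal E(q,p)=\phi\big(q-\tfrac12\operatorname{sgn}p\big)+\phi\big(p-\tfrac12\operatorname{sgn}q\big)+\tfrac12\operatorname{sgn}q\operatorname{sgn}p.
$$

Then $\mathcal E>0$ and $\mathcal E(z_t)=r_t+O(1)$. We claim that

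$$
\mathcal E(z_{t+1})-\mathcal E(z_t)=-\operatorname{sgn}(q_{t-1})\big(h_t-\mathbb E[h_t\mid q_t]\big)+O(e^{-cr_t}). \tag{15}
$$

The update is $(q,p)\mapsto(h-p,q)$. Up to errors $O(e^{-cr_t})$, there are two cases.

- If $|p|\ge r_t/2$ and $s=\operatorname{sgn}p$, then $\mathcal E$ changes from $|p|+\phi(q-s/2)$ to $|p|-sh+\phi(q+s/2)$.
- If $|q|\ge r_t/2$ and $s=\operatorname{sgn}q$, then $h=s$, and $\mathcal E$ equals $|q|+\phi(p-s/2)$ both before and after.

Both cases give (15).

**Laps.** Fix a large $r_0$, and define stopping times $0=t_0<t_1<\cdots$ as follows. If $r_{t_j}\ge r_0$, the lap is *outer* and lasts $\lceil20r_{t_j}\rceil$ steps. Otherwise it is *inner* and lasts until $r_t\ge r_1$. Here $r_1>r_0$ is large enough that $\mathcal E$ gains at least one during an inner lap.

Inner laps have uniformly exponential tails. To see this, suppose that the set $\mathcal R$ reachable from some state in two or more steps, with inputs in $(-\frac12,\frac12)$, were bounded. It is open and nonempty, and every update maps it into itself. The updates preserve area, so each maps $\mathcal R$ onto itself up to a null set. Then

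$$
\int_{\mathcal R}\big(\tanh(q+x)-p\big)\,dq\,dp=\int_{\mathcal R}q\,dq\,dp\qquad(|x|<\tfrac12).
$$

This is impossible, since the left side increases strictly with $x$. Continuity and compactness now give a uniformly positive probability of leaving $\{r\le r_1\}$ within a fixed time. In particular, almost surely, every inner lap among the first $j$ laps lasts $O(\log j)$ steps.

**Counting laps.** The sequence $\rho_j=\mathcal E(z_{t_j})$ has bounded increments. By (15), its conditional drift on an outer lap is $O(e^{-c\rho_j})$. The conditional second moment of the increment is at least $c$, because the lap contains a time with $|q_t|\le1$. For large $r_0$, it follows that $\rho_j^2-cj$ is a submartingale, across both kinds of lap.

Azuma's inequality and Borel–Cantelli give the following, almost surely for all large $j$. Over any $k$ consecutive laps among the first $j$, the martingale part of $\rho$ changes by at most $\sqrt k\log j$. The total drift accumulated above level $\log^2j$ is negligible. Therefore $\max_{i\le j}\rho_i\le2\sqrt j\log j$, and $t_j\le j^{3/2+o(1)}$.

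For the reverse bound, fix a small $\epsilon>0$ and let $b=j^{1/2-\epsilon}$. By optional stopping, from any state, level $b$ is reached within $Cb^2$ laps with probability at least $1/2$. Almost surely for all large $j$, it is therefore reached during the first $j/2$ laps. By the fluctuation bound, $\rho$ then stays above $b/2$ for $j^{1-3\epsilon}$ laps. Thus $t_j\ge j^{3/2-4\epsilon}$, and we conclude that

$$
t_j=j^{3/2+o(1)}\quad\text{almost surely}. \tag{16}
$$

During lap $j$, the quantity $\log\|J_t\|$ changes by $O(\log j)$. With (16), this proves the upper bound in the theorem. It remains to show that $\log\|J_{t_j}\|\ge cj$ for all large $j$.

**Expansion per lap.** Consider an outer lap of initial amplitude $r$. Let $s$ be its first even time with $|q_s|\le1$, and let $s'$ be the next odd time with $|q_{s'}|\le1$. Then $s'=s+2r+O(1)$, and both times occur well before the lap ends. Call the lap *good* if $|x_t|\le\frac14$ at the six times $s,s+1,s+2,s',s'+1,s'+2$. Since $q_t$ depends only on earlier inputs, this has probability $2^{-6}$ given the previous laps.

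We have $h_t=q_{t+1}+q_{t-1}$ and $x_t=\operatorname{artanh}h_t-q_t$. Given its initial state, the path $(q_t)$ of the lap has density

$$
\prod_t(1-h_t^2)^{-1}\,\mathbf 1\{|x_t|\le\tfrac12\}.
$$

On a good lap, shift $q_{s+1}$ by $\pm\vartheta$, using the sign of $h_s+h_{s+2}$, where $\vartheta$ is a small constant. Only the activations $h_s,h_{s+2}$ and the inputs $x_s,x_{s+1},x_{s+2}$ change, each by $O(\vartheta)$. The map preserves the endpoints, is at most two-to-one, and changes the density by a factor of at most two. It changes $d_s+d_{s+2}$ by an amount $\kappa$ with $2\vartheta^2\le|\kappa|\le6\vartheta$. The same construction at $s'$ gives a second map and an amount $\kappa'$.

Split the product of the lap's kicks at time $s+\lfloor r\rfloor$, as $G=G_+G_-$. From $s$ to that time, the odd slopes are $O(e^{-cr})$. From that time to $s'+2$, the even slopes are $O(e^{-cr})$. The two modified products are therefore $G_+\Omega G_-$ and $G_+\Omega'G_-$, where

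$$
\Omega=\tau_{v_0}(\kappa)+O(re^{-cr}),\qquad \Omega'=\tau_{v_1}(\kappa')+O(re^{-cr}).
$$

If $r_0$ is large, every unit $f\in L^2(\mathbb R^2)$ is moved at least a distance $c$ by $\Pi(\Omega)$ or by $\Pi(\Omega')$. Otherwise, take a sequence of counterexamples with $r\to\infty$ and displacements tending to zero. Project the densities $|f|^2$ to the projective line and pass to a weak limit. The limit is invariant under nontrivial shears along both $v_0$ and $v_1$. This is impossible, because the only invariant probability of such a shear is the point mass at its direction.

Let $p_i$ be the conditional probability that lap $i$ is good given its endpoints, with $p_i=0$ for inner laps. The last step of Lemma A.6 bounds the conditional average of $\Pi(G)$ over lap $i$ by $e^{-cp_i}$ in operator norm.

No two consecutive laps are inner. On an outer lap, $p_i$ has mean $2^{-6}$ given the earlier endpoints. By Azuma's inequality, $\sum_{i<j}p_i\ge cj$ except with probability $Ce^{-cj}$. The laps are independent given their endpoints, so the argument for (13) gives

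$$
\mathbb E\|J_{t_j}\|^{-2}\le Ce^{-cj}.
$$

Markov's inequality, Borel–Cantelli and (16) complete the proof. ∎

### A.7 Escape along a Ray and Proof of Proposition 4.1

Let $s=(1,1,1)$ and $s'=(1,-1,1)$. Then

$$
75\,\Sigma_1B_1^\top B_1s=(3,-1,1),\qquad 75\,\Sigma_1B_1^\top B_1s'=(-1,-5,-9).
$$

These vectors have sign patterns $s'$ and $-s$, respectively. Apart from the forcing $R^{-t-1}Ey_t$, Eq. (5) alternates between the updates

$$
Y\leftarrow Y-B_1\tanh(\Sigma_1B_1^\top X\pm u_t),\qquad X\leftarrow X+B_1\tanh(\Sigma_1B_1^\top Y\pm u_t).
$$

Put $w^*=\frac12(B_1s,-B_1s')$, and fix a small $\epsilon>0$. Suppose that $|w_t-tw^*|\le\epsilon t$ and $|u_t|\le\epsilon t$. Then all slopes are $O(e^{-ct})$, and the two updates add $(0,-B_1s')$ and $(B_1s,0)$, up to $O(e^{-ct})$. Their sum is $2w^*$.

Let $t_0$ be a large multiple of $L$. Since the density (7) is positive, there is a positive probability that $|w_{t_0}-t_0w^*|\le1$. It suffices for the activations to stay close to the required signs, and for $g$ to stay close to zero.

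The decomposition (11) does not use the signs of the gains. Hence, by Azuma's inequality and Gaussian tails, there is conditional probability at least $1/2$ that both $|u_t|$ and the forcing accumulated since $t_0$ stay below $\epsilon t/2$ for all $t\ge t_0$. On that event, induction gives $|w_t-tw^*|\le\epsilon t$ for all $t\geq t_0$. The slopes are then summable, and (6) shows that $J_T$ is bounded. ∎
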